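# Line Spectrum Detection with Few-bit ADCs and Preset Thresholds: Ghost Targets and the Minimax Dynamic Range up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-target detection from few-bit samples is commonly assessed with an oracle bound, which treats the interfering sinusoids as known. This paper determines what can be guaranteed when they are unknown and false alarms must be controlled in every scene. The data are $N$ samples of at most $K$ sinusoids with peak amplitude $A$, in Gaussian noise of known standard deviation $\sigma$. The $B$-bit converter may have time-varying thresholds, but they are set before the scene is chosen. Let $\Delta=4A/(2^B-1)$, and assume that $N$ is large, $B\le\log_2N$, $\ln^2N\le K\lesssim N/\ln N$ and $\sigma\lesssim\Delta/\ln^{3/2}N$. The smallest amplitude at which the best converter and detector can locate every isolated sinusoid to within $O(\ln N/N)$ is shown to be

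$$\sqrt{\sigma\Delta/N}+K\Delta/N$$

up to logarithmic factors. The first term is the oracle bound. The second is due to ghost targets: for every choice of thresholds, weak sinusoids at other frequencies can imitate a target of this size, even in noise. The oracle bound is therefore attainable in the worst case only up to about $\sqrt{N\sigma/\Delta}$ sinusoids. A logarithmic factor below this barrier, an $O(N\log^2N)$ algorithm with time-varying thresholds attains the oracle bound within a constant factor. If the thresholds are random and independent of the scene, an exhaustive-search detector reduces $K$ to $\sqrt K$ in the second term.

**Index Terms.** Low-resolution quantization, line spectral detection, dynamic range, false alarm control, minimax lower bound, ghost target.

## I. Introduction

Few-bit analog-to-digital converters (ADCs) lower the cost and power of wideband and many-antenna radars. They also create a severe near-far problem. When the quantization step is much larger than the noise, a strong echo keeps most samples far from every threshold, and those samples say almost nothing about a weak echo. A designer needs to know how the dynamic range (DR) depends on the bit depth, the noise, the record length and the number of targets.

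Zhu et al. [1] approached this question through an oracle that knows every sinusoid except the one under test. They derived the resulting signal-to-noise ratio (SNR) loss and anticipated that an accurate algorithm would come close to the oracle. Their generalized Newtonized orthogonal matching pursuit (GNOMP) does so in simulations with eight sinusoids.

Two questions remain. Can any detector match the oracle in every scene while controlling false alarms? If not, what is the true limit? This paper answers both up to logarithmic factors, for preset thresholds and noise well below the quantization step.

### A. Related Work

Cramér–Rao bounds for quantized sinusoids appear in [2], [3], and the harmonics created by one-bit sampling are analyzed in [4]. Likelihood-based algorithms include [1], [5]. These works give local bounds and empirical false alarm rates, rather than detection guarantees over all scenes.

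Uniform guarantees come from quantized compressed sensing. Feuillen et al. [6] observed that undithered one-bit radar data can be ambiguous. Building on [7], they proved a dithered reconstruction error of order $\sqrt{K/N}$, up to logarithms, for noiseless on-grid scenes. The faster rate $K/N$ is known for Gaussian and sub-Gaussian measurement matrices [8], [9]. A lower bound for memoryless quantization of Fourier data, valid even with known frequencies, is given in [10]. These results concern the total reconstruction error. They do not determine the weakest detectable component in noise.

The closest statistical analogue is the confidence interval length $n^{-1/2}+k\ln p/n$ that Cai and Guo [11] found for sparse linear regression with a random design. Here the full Fourier design is orthogonal, and the obstruction is created by the quantizer.

The proofs borrow several tools. The converse uses the dual polynomial of Candès, Romberg and Tao [14], and the matching of characteristic functions used for null estimation in [12], [13]. The detectors use estimation by testing [15], hard-thresholding iterations as in [9], and cross-fitting [16].

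### B. Main Contributions

All results hold under condition (2) below. First, the minimax sensitivity is determined within a factor $O(\ln^2N)$ (Theorem 1). Its main ingredient is a ghost construction that applies to every preset ADC, including that of [1], and to every detector (Proposition 2). This places the limit of oracle performance at the square root of the number of informative samples. Second, a near-linear-time algorithm attains the oracle order a logarithmic factor below this barrier (Theorem 2). Third, thresholds that are kept secret from the scene remove the barrier (Proposition 3).

Section II defines the problem and Section III presents its limits. Section IV describes the detectors, and Section V concludes. The proofs are collected in the Appendix.

Write $\ell=\ln N$. For $\mathbf v\in\mathbb C^N$, the samples are $v[n]$, $0\le n<N$. Their $2N$ real and imaginary parts are called *channels* and are written $v_i$. Frequency distances wrap around. The standard normal density and distribution function are $\phi$ and $\Phi$, and TV denotes total variation distance. The symbols $c,C$ denote positive absolute constants that may change from line to line.

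## II. Problem Setup

Let $\mathbf a(\omega)=[1,\mathrm e^{\mathrm j\omega},\dots,\mathrm e^{\mathrm j(N-1)\omega}]^{\rm T}$. The class $\mathcal S_K$ consists of the scenes

$$\mathbf s=\sum_k\mathbf a(\omega_k)x_k,\qquad 0<|x_k|\le A,\qquad \max_n|s[n]|\le A,\tag{1}$$

with at most $K$ distinct frequencies. The terms of (1) are called tones. No grid or separation is imposed.

Channel $i$ receives $r_i=s_i+\sigma Z_i$, where the $Z_i$ are independent standard normal variables. A *preset ADC* $\mathcal T$ assigns to each channel an arbitrary set of at most $b-1$ thresholds, where $b=2^B$. It outputs the number of those thresholds that do not exceed $r_i$. This covers uniform, nonuniform and time-varying thresholds, but not feedback.

Define

$$\Delta=\frac{4A}{b-1},\qquad N_{\rm e}=\frac{N\sigma}{\Delta},\qquad \eta_0=\sqrt{\frac{\sigma\Delta\ell}{N}},\qquad \rho=\frac{100\,\ell}{N}.$$

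Throughout, $N$ exceeds an absolute constant and

$$2\le b\le N,\qquad \ell^2\le K\le \frac{c_0N}{\ell},\qquad 0\le\sigma\le\frac{c_0\Delta}{\ell^{3/2}},\tag{2}$$

where $c_0$ is a small absolute constant.

A detector knows $\mathcal T,K,A,\sigma$, may be randomized, and reports a set of frequencies. A tone is *isolated* if it is at least $3\rho$ away from all other tones. The detector *succeeds at level* $\eta$ if both of the following hold:

- **No false alarm.** Every report is within $\rho$ of a tone.
- **No miss.** Every isolated tone with $|x_k|\ge\eta$ is within $\rho$ of a report.

Let $\eta^*(\mathcal T)$ be the infimum of the levels at which some detector succeeds with probability at least $0.9$ for every $\mathbf s\in\mathcal S_K$. The *minimax sensitivity* is $\eta^*=\inf_{\mathcal T}\eta^*(\mathcal T)$, and the DR is $20\log_{10}(A/\eta^*)$ dB.

## III. Detection Limits with Unknown Interference

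**Theorem 1.** *Under (2),*

$$c\left(\eta_0+\frac{K\Delta}{N\ell}\right)\le\eta^*\le C\left(\eta_0+\frac{K\Delta\ell}{N}\right).\tag{3}$$

*The upper bound is attained by an ADC with time-varying thresholds and an exhaustive-search detector, with success probability at least $1-1/N$ in every scene.*

*Proof.* The lower bound is proved in Appendix C and the upper bound in Appendix E. ∎

The two terms have different origins.

### A. The Oracle Term

For $\sigma>0$, let $h_i(u)/\sigma^2$ be the Fisher information of output $i$ about its noiseless input $u$. The SNR loss of [1] under known interference $\boldsymbol\zeta$ is

$$\mathcal L(\boldsymbol\zeta)=\frac{2N}{\sum_ih_i(\zeta_i)}.$$

With the frequency unknown, the oracle benchmark of [1] requires an amplitude of order $\sigma\sqrt{\mathcal L\ell/N}$.

**Proposition 1.** *Assume (2) and $\sigma>0$.*

1. *For every preset ADC, some single tone $\boldsymbol\zeta$ has $\mathcal L(\boldsymbol\zeta)\ge c\Delta/\sigma$. If $N_{\rm e}\ge\ell$, then $\eta^*(\mathcal T)\ge c\eta_0$.*
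2. *If $K\ell\le cN_{\rm e}$, then with probability at least $1-1/N$ the ADC of Section IV-A has $\mathcal L(\boldsymbol\zeta)\le C\Delta/\sigma$ for all $\boldsymbol\zeta\in\mathcal S_K$.*

*Proof.* See Appendix A. ∎

Thus $N_{\rm e}$ counts the informative samples. For $K\ell\le cN_{\rm e}$, the oracle benchmark of the best ADC has order $\eta_0$.

### B. The Ghost Term

**Proposition 2.** *Assume (2), and let $\eta=c_1K\Delta/(N\ell)$ for a small absolute constant $c_1$. Fix any preset ADC and any frequencies $\omega,\omega_1$ at least $3\rho$ apart. For at least three quarters, by area, of the amplitudes $x_1$ in the disc $|x_1|\le A/2$, there are priors $\pi_0,\pi_1$ on $\mathcal S_K$ with these properties:*

1. *Under either prior, every sample of the scene is within $C(\sigma\sqrt\ell+\eta)$ of the corresponding sample of $\mathbf a(\omega_1)x_1$.*
2. *Under $\pi_0$, all tones are at least $3\rho$ from $\omega$. Under $\pi_1$, there is an isolated tone at $\omega$ with amplitude $\eta$.*
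3. *The two distributions of the ADC output are at TV distance at most $0.1$.*

*Proof.* See Appendices B and C. ∎

One strong tone leaves only a small set $S$ of samples near the thresholds. Tones that are orthogonal over the whole record are linearly dependent on $S$, so tones away from $\omega$ can reproduce a target there.

At low noise, an exact copy of the target uses $O(|S|\ell)$ tones. At higher noise, $S$ is too large for this. The copy is then made only in the mean, by a sparse random set of tones whose fluctuations the noise conceals. In both cases, a detector must either risk a false alarm or risk missing a real target.

### C. Further Discussion

*The square-root barrier.* By (3), $\eta^*$ has the oracle order $\eta_0$ when $K^2\ell\le N_{\rm e}$. In contrast, for $\sigma>0$ every preset ADC satisfies

$$\frac{\eta^*(\mathcal T)}{\eta_0}\ge\frac{cK}{\sqrt{N_{\rm e}\ell^3}}.$$

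For example, let $\sigma=\Delta N^{-0.4}$ and $K\approx N^{0.45}$. Up to logarithms, the oracle predicts $\Delta N^{-0.7}$, whereas the true limit is $\Delta N^{-0.55}$.

*Dynamic range.* If also $\sigma\le K^2\Delta/N$, then

$$\mathrm{DR}=20B\log_{10}2+20\log_{10}(N/K)+O(\ln\ln N)\ \text{dB}.$$

Doubling the number of targets costs as much as removing one bit. Within this range, a quieter front end does not change the leading terms.

*Comparison with linear processing.* Fresh, unrecorded uniform dither gives unbiased outputs with bounded independent errors [17]. By Hoeffding's inequality and Lemma 1 below, a windowed fast Fourier transform (FFT) then succeeds at level $C\Delta\sqrt{\ell/N}$ for every $K$. For $K\gg\sqrt N\ell^{3/2}$, this beats every preset ADC satisfying (2), whatever processing follows it.

## IV. Detection by Quantization Error Cancellation

**Main Idea:** A pilot estimate of the scene predicts the mean quantization error in each channel. This prediction is subtracted from the data, and an ordinary windowed FFT is applied to the result.

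### A. The ADC and the Final Test

Draw independent offsets $t_i$ uniformly from $(-2A,-2A+\Delta]$, and then keep them fixed. Channel $i$ has the thresholds $t_i+l\Delta$, $0\le l\le b-2$. Represent the output count $k_i$ by $y_i=t_i+\Delta(k_i-\frac12)$. Whenever $|r_i|\le2A$,

$$y_i=r_i+q_i(r_i),\qquad q_i(r)=\Delta\left(\tfrac12-\operatorname{frac}\frac{r-t_i}{\Delta}\right).\tag{4}$$

Define $\bar q_i(u)=\mathrm E_Z\,q_i(u+\sigma Z)$, and let $\bar{\mathbf q}(\mathbf v)$ have channels $\bar q_i(v_i)$.

With $\beta=N/(20\sqrt\ell)$, define the window and the windowed transform

$$W[n]=\Phi\Big(\frac{3N/4-n}{\beta}\Big)-\Phi\Big(\frac{N/4-n}{\beta}\Big),\qquad F_g(\mathbf z)=\frac1N\sum_{n=0}^{N-1}W[n]z[n]\mathrm e^{-\mathrm j2\pi gn/N}.$$

Write $W_i=W[n]\in(0,1)$ for both channels of sample $n$.

**Lemma 1.** *For $\mathbf s\in\mathcal S_K$, there is a set $\Lambda$ of at most $L=\lceil33K\ell\rceil$ bins outside which $|F_g(\mathbf s)|\le\Delta N^{-10}$. Suppose that $\lambda\ge\Delta/N$ and $\max_g|F_g(\mathbf z)-F_g(\mathbf s)|\le\lambda$. Then reporting the frequencies $2\pi g/N$ with $|F_g(\mathbf z)|>2\lambda$ succeeds at level $10\lambda$.*

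*Proof.* See Appendix D. ∎

The detector of Theorem 1 applies this test to $\mathbf z=\mathbf y-\bar{\mathbf q}(\mathbf v)$, where the pilot $\mathbf v$ is found by searching a finite set of scenes. The next algorithm avoids the search.

### B. A Fast Algorithm

> **Algorithm 1: Iterative quantization error cancellation**
>
> 1. Set $\mathbf v=\mathbf 0$.
> 2. Repeat $\lceil2\log_2N\rceil$ times:
>    - **Cancel.** Form $\mathbf z=\mathbf y-\bar{\mathbf q}(\mathbf v)$ and compute all $F_g(\mathbf z)$.
>    - **Select.** Keep the $L$ coefficients of largest modulus and set the others to zero. Round real and imaginary parts to multiples of $\Delta/N$, obtaining $\alpha_g$.
>    - **Synthesize.** Compute $f[n]=\sum_g\alpha_g\mathrm e^{\mathrm j2\pi gn/N}$, and let $v_i$ be $f_i/W_i$ clipped to $[-A,A]$.
> 3. Report the frequencies $2\pi g/N$ with $|F_g(\mathbf y-\bar{\mathbf q}(\mathbf v))|>2\lambda$.

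**Theorem 2.** *Assume (2), and for a sufficiently large $C$ put*

$$\lambda=\begin{cases}C\eta_0,&K^2\ell^3\le cN_{\rm e},\\ C\big(\eta_0+K^{3/2}\ell^{5/2}\Delta/N\big),&\text{otherwise.}\end{cases}$$

*With probability at least $1-1/N$, the offsets are such that, for every $\mathbf s\in\mathcal S_K$, Algorithm 1 succeeds at level $10\lambda$ with probability at least $1-1/N$.*

*Proof.* See Appendix F. ∎

Each round uses two FFTs, one selection, and $2N$ evaluations of translates of one periodic function. Counting each evaluation as one operation, the total cost is $O(N\log^2N)$ for every $K$.

Above the barrier, the guarantee of Theorem 2 is weaker than (3). For $K\le c\sqrt N/\ell^{9/4}$, added noise closes this gap up to logarithms. If $\sigma$ is below $CK^2\ell^3\Delta/N$, raising it to that value gives success at level $C'K\Delta\ell^2/N$.

### C. Secret Thresholds

The ghost in Proposition 2 is built with knowledge of the thresholds. That knowledge is essential.

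**Proposition 3.** *Assume (2). Suppose that the offsets are drawn after the scene is fixed and are given to the detector. Then a randomized exhaustive-search detector succeeds at level $C(\eta_0+\sqrt K\Delta\ell/N)$. Its success probability, over the offsets, the noise and its own randomness, is $1-O(1/N)$.*

*Proof.* See Appendix G. ∎

With secret thresholds, the oracle order thus holds for $K\le N_{\rm e}/\ell$.

## V. Conclusion

Under (2), the minimax sensitivity of a preset few-bit ADC is $\sqrt{\sigma\Delta/N}+K\Delta/N$ up to logarithmic factors. The oracle analysis captures the first term. Ghost targets cause the second, which dominates beyond about $\sqrt{N_{\rm e}}$ tones.

The results are asymptotic and their constants are not optimized, so they make no numerical prediction at the record lengths simulated in [1]. The upper bounds use time-varying thresholds and a known noise level, and they do not provide super-resolution. Open problems include the logarithmic gap in (3), the range $\sigma\asymp\Delta$, and an optimal polynomial-time detector above the barrier without added noise.

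## VI. Appendix

Three preliminary facts are used repeatedly.

*A grid.* Put $M=\lfloor N/(50\ell)\rfloor$, so that $2\pi/M>3\rho$.

*A density bound.* If $x_1$ is uniform on $|x_1|\le A/2$, every channel of $\mathbf a(\omega_1)x_1$ has density at most $4/(\pi A)$.

*A net.* There is a set $\mathcal N\subset\mathcal S_K$ with $|\mathcal N|\le N^{21K}$ such that every scene $\mathbf s$ has some $\tilde{\mathbf s}\in\mathcal N$ with $\|\mathbf s-\tilde{\mathbf s}\|_\infty\le\Delta/N$. To construct it, pad scenes to $K$ terms with zero amplitudes. Divide frequencies into cells of width $N^{-6}$ and amplitudes into squares of side $\Delta N^{-6}$. Take one scene from each occupied product cell. The accuracy and size follow from $K\le N$ and $A\le N\Delta/4$.

### A. Proof of Proposition 1

**Part 1.** Consider one channel whose input $u$ is at distance $t\sigma$ from the nearest threshold. For $|\epsilon|\le\sigma$, put $R=\exp(\epsilon Z/\sigma-\epsilon^2/(2\sigma^2))$. The $\chi^2$ divergence of the output at $u+\epsilon$ from the output at $u$ is

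$$\chi^2=\sum_{\rm cells}\frac{\big(\mathrm E[(R-1)1_{\rm cell}]\big)^2}{\Pr(\text{cell})}.$$

Let $E\subset\{|Z|\ge t\}$ be the event that the noise moves the input out of its cell. By Cauchy–Schwarz, the other cells contribute at most $\mathrm E[(R-1)^21_E]$. If $t\ge1$, the cell of $u$ contributes no more than this, because $\mathrm E(R-1)=0$ and $\Pr(E)<1/2$. Since $\mathrm E(R-1)^4\le C(\epsilon/\sigma)^4$, another application of Cauchy–Schwarz gives

$$\chi^2\le C(\epsilon/\sigma)^2\mathrm e^{-t^2/4}.\tag{5}$$

For $t<1$, (5) follows from $\chi^2\le\mathrm E(R-1)^2$.

Take $\boldsymbol\zeta=\mathbf a(0)x_1$ with $x_1$ uniform on the disc. Summing over the thresholds and using the density bound gives $\mathrm E\,\mathrm e^{-t^2/4}\le C(b-1)\sigma/A\le C\sigma/\Delta$. Letting $\epsilon\to0$ in (5) yields $\mathrm Eh_i(\zeta_i)\le C\sigma/\Delta$, which proves the claim about $\mathcal L$.

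Now let $N_{\rm e}\ge\ell$ and $\eta=c'\eta_0$ with $c'\le1$, so that $\eta\le\sigma$. Consider the scenes $\boldsymbol\zeta+\eta\,\mathbf a(2\pi k/M)$ with $k$ uniform on $\{1,\dots,M-1\}$. A successful detector identifies $k$. Kullback–Leibler divergence is at most $\chi^2$ and adds over channels, so

$$I(k;\text{output}\mid x_1)\le CN\eta^2/(\sigma\Delta)=Cc'^2\ell.$$

Fano's inequality requires this to be at least $0.9\ln(M-1)-\ln2$, which fails for small $c'$.

**Part 2.** For a fixed member of $\mathcal N$, each channel independently lies within $\sigma$ of a threshold with probability $2\sigma/\Delta$. By Chernoff's bound, at least $2N_{\rm e}$ channels do so, except with probability $\mathrm e^{-N_{\rm e}/2}$. When $K\ell\le cN_{\rm e}$, a union bound over $\mathcal N$ leaves a failure probability of at most $1/N$.

Since $\Delta/N\le\sigma$, every scene then has at least $2N_{\rm e}$ channels within $2\sigma$ of a threshold. In each of them, comparison with that threshold alone gives

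$$h_i\ge\min_{|t|\le2}\frac{\phi(t)^2}{\Phi(t)\Phi(-t)}>0.$$

Hence $\mathcal L\le CN/N_{\rm e}=C\Delta/\sigma$. ∎

### B. Tools for the Ghost Construction

Two published results are needed.

**Fact 1** ([14], Theorem 1.3 and Lemma 2.1 in the arXiv version). There is an absolute $c_*>0$ with the following property. Let $\Omega$ contain each element of $\mathbb Z_M$ independently with probability $p$, and let $S'\subset\mathbb Z_M$ be fixed with $|S'|\le c_*pM/\ln M$. With probability $1-O(1/M)$, some function $P$ on $\mathbb Z_M$ has spectrum in $\Omega$, equals $1$ on $S'$, and satisfies $|P|\le1$.

**Fact 2** (Nemirovski's inequality [18]). Independent centered random vectors $\mathbf X_k\in\mathbb R^D$ satisfy

$$\mathrm E\Big\|\sum_k\mathbf X_k\Big\|_\infty^2\le C\ln(2D)\sum_k\mathrm E\|\mathbf X_k\|_\infty^2.$$

The next lemma supplies the random amplitudes.

**Lemma 2.** *For $\theta\ge0$, $\nu>0$ and $\Theta\ge1$, there is a real random variable $V$ with*

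$$\mathrm EV=0,\qquad \mathrm EV^2\le\frac{C\theta\nu}{\Theta},\qquad \Pr(V\ne-\theta)\le\frac{C\theta\Theta}{\nu},$$

*such that $\mathrm{TV}(V+\nu Z,-V+\nu Z)\le C\mathrm e^{-\Theta^2/10}$ for an independent standard normal $Z$.*

*Proof.* By scaling, assume $\nu=1$. If $\theta=0$ or $\theta\Theta\ge1$, take $V=0$.

Otherwise, fix a real even Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$\kappa_\Theta(x)=\Theta\kappa(\Theta x),\qquad g(x)=\kappa_\Theta(x-\theta)-\kappa_\Theta(x+\theta).$$

The function $g$ is odd, and $|g(x)|\le\int_{-\theta}^{\theta}|\kappa_\Theta'(x-t)|\,dt$. Since $\theta\Theta<1$, this gives

$$\int|g|\le C\theta\Theta,\qquad \int x^2|g(x)|\,dx\le C\theta/\Theta.$$

Let $g_+$ be the positive part of $g$, and put $p=\int g_+$. Give $V$ the law $(\delta_{-\theta}+g_+(x)\,dx)/(1+p)$. The bounds on $\mathrm EV^2$ and $\Pr(V\neq-\theta)$ follow at once.

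Because $g$ is odd, the laws of $V$ and $-V$ differ by the signed measure

$$\mu=\frac{(\delta_{-\theta}-\delta_\theta)*(\delta_0-\kappa_\Theta)}{1+p}.$$

Its Fourier transform vanishes on $[-\Theta,\Theta]$. Differentiating at zero gives $\mathrm EV=0$. Also $\mu*\kappa_{\Theta/2}=0$, so

$$\|\mu*\phi\|_1\le2\|\psi\|_1,\qquad \psi=\phi-\phi*\kappa_{\Theta/2}.$$

The transform $\hat\psi(\xi)=\mathrm e^{-\xi^2/2}(1-\hat\kappa(2\xi/\Theta))$ vanishes for $|\xi|\le\Theta/2$. By Cauchy–Schwarz and Plancherel,

$$\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)\le C\mathrm e^{-\Theta^2/10}.\qquad∎$$

### C. Proof of Proposition 2 and the Lower Bound

Put $\boldsymbol\zeta=\mathbf a(\omega_1)x_1$, $\mathbf w=\mathbf a(\omega)$, and

$$\delta=\max\{8\sigma\sqrt\ell,\ \Gamma\eta\}.$$

The constants are chosen in this order: $\Gamma\ge6$ large, then $c_1$ small, then $c_0$ small. In particular, (2) ensures $\delta\le A$.

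**Reduction to a small set of samples.** Let $S$ contain the times at which either channel of $\boldsymbol\zeta$ is within $\delta$ of one of its thresholds. For uniform $x_1$,

$$\mathrm E|S|\le2N(b-1)\cdot2\delta\cdot\frac4{\pi A}\le\frac{21N\delta}{\Delta}.$$

By Markov's inequality, at least three quarters of the amplitudes give

$$|S|\le m:=84N\delta/\Delta.$$

Fix such an amplitude, and let $S'$ be the image of $S$ in $\mathbb Z_M$.

Consider a scene $\boldsymbol\zeta+\mathbf u$ with $\|\mathbf u\|_\infty\le\delta/2$. Except with probability $4N^{-7}$, the noise is smaller than $\delta/2$ in every channel. The outputs outside $S$ are then the noiseless outputs of $\boldsymbol\zeta$. The outputs on $S$ are a fixed function of $(\mathbf u+\sigma\mathbf Z)|_S$. It therefore suffices to make the laws of this last vector close.

All perturbations below use frequencies in $\omega+2\pi\mathbb Z/M$. Averaging over $M$ consecutive samples shows that their coefficients are bounded by $\|\mathbf u\|_\infty$. The amplitude constraints in (1) consequently hold, even if one of these frequencies equals $\omega_1$.

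**Case 1: $\delta=\Gamma\eta$.** Here $m=84\Gamma c_1K/\ell$. Apply Fact 1 with $p=K/(4M)\le1/4$; its hypothesis holds for small $c_1$. We have $\Pr(0\in\Omega)\le1/4$ and $\Pr(|\Omega|>K/2)\le1/2$. Hence some $P$ as in Fact 1 uses at most $K/2$ frequencies, all nonzero. Set

$$u^0[n]=\eta\,w[n]P(n\bmod M),\qquad \mathbf u^1=\eta\mathbf w.$$

These perturbations agree on $S$ and have sup norm at most $\eta\le\delta/2$. The point masses at $\boldsymbol\zeta+\mathbf u^0$ and $\boldsymbol\zeta+\mathbf u^1$ are the required priors.

**Case 2: $\delta=8\sigma\sqrt\ell>\Gamma\eta$.** Now $m=672N\sigma\sqrt\ell/\Delta$, which is at most $M/2$ by (2). On $\mathbb Z_M$, define

$$f(n)=\frac{1_{S'}(n)-|S'|/M}{1-|S'|/M}=\sum_{k\ne0}\gamma_k\mathrm e^{\mathrm j2\pi kn/M}.$$

This function has mean zero, equals $1$ on $S'$, and satisfies $|f|\le1$. Parseval's identity gives $\sum|\gamma_k|^2\le2m/M$, so $\sum|\gamma_k|\le\sqrt{2m}$.

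For $\gamma_k\ne0$, put

$$\mathbf b_k=\frac{\gamma_k}{|\gamma_k|}\mathbf a(\omega+2\pi k/M),\qquad \theta_k=\frac{\eta|\gamma_k|}{2}.$$

Then $\sum_k\theta_k\le\eta\sqrt m$. Take independent variables $V_k$ from Lemma 2, with parameters $\theta_k$, $\nu=\sigma/\sqrt m$ and $\Theta=5\sqrt\ell$. Define

$$\mathbf u^0=\sum_k(V_k+\theta_k)\mathbf b_k,\qquad \mathbf u^1=\eta\mathbf w-\mathbf u^0,\qquad \mathbf X=\sum_kV_k\mathbf b_k.$$

Thus $u^0[n]=\frac\eta2w[n]f(n\bmod M)+X[n]$. Only $\mathbf u^1$ has a tone at $\omega$, and that tone has amplitude $\eta$. Three properties remain to be checked.

*Indistinguishability.* On $S$ we have $\mathbf u^0=\eta\mathbf w/2+\mathbf X$ and $\mathbf u^1=\eta\mathbf w/2-\mathbf X$. Replace the $V_k$ by $-V_k$ one at a time. The vector $\mathbf b_k|_S$ has Euclidean norm $\sqrt{|S|}$. Along it, the noise acts on $V_k$ with standard deviation $\sigma/\sqrt{|S|}\ge\nu$. The orthogonal noise and the other summands are independent of $V_k$ and cannot increase TV distance. Each replacement therefore costs at most $CN^{-5/2}$, and

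$$\mathrm{TV}\big((\mathbf u^0+\sigma\mathbf Z)|_S,\ (\mathbf u^1+\sigma\mathbf Z)|_S\big)\le CN^{-3/2}.\tag{6}$$

*Sparsity.* The expected number of tones in $\mathbf u^0$ is at most

$$\frac{C\Theta}{\nu}\sum_k\theta_k\le\frac{C\sqrt\ell\,m\eta}{\sigma}\le Cc_1K.$$

For small $c_1$, this number is at most $K-2$ with probability at least $0.99$.

*Peak size.* By Fact 2,

$$\mathrm E\|\mathbf X\|_\infty^2\le\frac{C\ell\nu}{\Theta}\sum_k\theta_k\le C\sqrt\ell\,\sigma\eta\le\frac{C\delta^2}{\Gamma}.$$

For large $\Gamma$, we have $\|\mathbf X\|_\infty\le\delta/4$ with probability at least $0.99$. On this event, both perturbations have sup norm at most $3\eta/2+\delta/4\le\delta/2$.

Let $\pi_0,\pi_1$ be the laws of $\boldsymbol\zeta+\mathbf u^0$ and $\boldsymbol\zeta+\mathbf u^1$ conditioned on the last two events. Conditioning moves each law by at most $0.02$ in TV distance. By (6) and the reduction, the output laws are within $0.04+o(1)\le0.1$. This proves Proposition 2.

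**The lower bound in (3).** Suppose that a detector succeeds at level $\eta$ with probability $0.9$ in every scene. It reports a frequency within $\rho$ of $\omega$ with probability at least $0.9$ under $\pi_1$, and at most $0.1$ under $\pi_0$. This contradicts Proposition 2, so $\eta^*(\mathcal T)\ge c_1K\Delta/(N\ell)$.

If $N_{\rm e}\ge\ell$, Proposition 1 also gives $\eta^*(\mathcal T)\ge c\eta_0$. Otherwise $\eta_0\le\Delta\ell/N\le K\Delta/(N\ell)$, because $K\ge\ell^2$. The lower bound follows in both cases. ∎

### D. Proof of Lemma 1 and Uniform Estimates

**Proof of Lemma 1.** Put $G(\omega)=N^{-1}\sum_{n=0}^{N-1}W[n]\mathrm e^{-\mathrm j\omega n}$. The window is an interval indicator convolved with a Gaussian. Its continuous Fourier transform, divided by $N$, has modulus

$$\frac12\left|\frac{\sin(\omega N/4)}{\omega N/4}\right|\mathrm e^{-\beta^2\omega^2/2}.$$

We have $\beta^2\rho^2/2=(N/4)^2/(2\beta^2)=12.5\,\ell$. Poisson summation and the Gaussian tail bound outside the record therefore give

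$$|G(\omega)|\le N^{-12}\quad(\rho\le|\omega|\le\pi),\qquad |G(\omega)|\ge0.4\quad(|\omega|\le\pi/N).$$

Let $\Lambda$ be the set of bins within $\rho$ of a tone. Then $|\Lambda|\le K(\rho N/\pi+1)\le L$. Outside $\Lambda$, $|F_g(\mathbf s)|\le KAN^{-12}\le\Delta N^{-10}$, so no such bin is reported. At the bin nearest an isolated tone, $|F_g(\mathbf s)|\ge0.4|x_k|-\Delta N^{-10}$. This bin is reported when $|x_k|\ge10\lambda$. ∎

**One channel.** Define

$$d(\epsilon)=\min\{|\epsilon|,\epsilon^2/\sigma\},\qquad \chi(\epsilon)=d(\epsilon)/\epsilon,$$

with $\chi(0)=0$, and with $d(\epsilon)=|\epsilon|$ when $\sigma=0$. Then $|\chi|\le1$ and $\sigma\chi^2\le d$.

Averaging over the offset gives

$$\mathrm E_tq_i(u)=0,\qquad \mathrm E_t\big(q_i(u)-q_i(v)\big)^2\le\Delta|u-v|.\tag{7}$$

Indeed, for $0\le u-v\le\Delta$, the difference is $\Delta$ times a centered Bernoulli variable with parameter $(u-v)/\Delta$. For larger differences, use $|q_i|\le\Delta/2$.

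For $\sigma>0$,

$$1+\bar q_i'(u)=\frac\Delta\sigma\sum_{l\in\mathbb Z}\phi\Big(\frac{u-t_i-l\Delta}{\sigma}\Big).$$

This quantity has mean $1$ over the offset and lies in $[0,1+\Delta/\sigma]$. Hence $\mathrm E_t\bar q_i'(u)^2\le\Delta/\sigma$. Integrating this bound, and separately applying Jensen's inequality to (7), gives

$$\mathrm E_t\big(\bar q_i(u)-\bar q_i(v)\big)^2\le\Delta\,d(u-v).\tag{8}$$

Let $\varsigma_i^2(u)=\mathrm{Var}_Z\,q_i(u+\sigma Z)\le\Delta^2$. Applying (7) to two independent copies of the noise gives

$$\mathrm E_t\,\varsigma_i^2(u)\le\sigma\Delta.\tag{9}$$

**All channels.** By (2), some $|r_i|$ exceeds $2A$ with probability at most $N^{-3}$. We therefore analyze (4) as if it held for all inputs, and add this probability to the failure probability.

Let $\mathcal P\supset\mathcal N$ be a deterministic set of vectors with channels in $[-A,A]$. Suppose that $|\mathcal P|\le\mathrm e^H$ and $H\ge3\ell$. For a scene $\mathbf s$ and a pilot $\mathbf v$, write

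$$y_i-\bar q_i(v_i)=\tilde s_i+n_i+\big[\bar q_i(\tilde s_i)-\bar q_i(v_i)\big]+o_i.\tag{10}$$

Here $n_i=\sigma Z_i+q_i(\tilde s_i+\sigma Z_i)-\bar q_i(\tilde s_i)$. The term $o_i$ is the change in the output when $\tilde s_i$ is replaced by $s_i$ with the same noise.

Two kinds of real weights $(c_i)$ will be used. The *Fourier weights* are the $2N$ vectors defining $N\Re F_g$ and $N\Im F_g$; they satisfy $|c_i|\le W_i$. The *comparison weights* are $c_i=\chi(\tilde s_i-v_i)$.

**Lemma 3.** *With probability at least $1-1/N$, the offsets have the following property. For every scene, with probability at least $1-1/N$ over the noise, the following bounds hold for all $\mathbf v\in\mathcal P$ and both kinds of weights:*

$$\Big|\sum_ic_i\big[\bar q_i(\tilde s_i)-\bar q_i(v_i)\big]\Big|\le C\sqrt{\Delta H\sum_ic_i^2d(\tilde s_i-v_i)}+C\Delta H,\tag{11}$$

$$\Big|\sum_ic_in_i\Big|\le C\sqrt{x\sigma\Delta\sum_ic_i^2}+C\Delta H,\qquad \sum_i|o_i|\le C\Delta H.\tag{12}$$

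*Here $x=3\ell$ for Fourier weights and $x=2H$ for comparison weights.*

*Proof.* There are at most $\mathrm e^{3H}$ triples $(\tilde{\mathbf s},\mathbf v,\mathbf c)$. For each triple, the summands in (11) are independent over the offsets, centered, and bounded by $\Delta$. Bernstein's inequality with (8) gives (11) except with probability $2\mathrm e^{-6H}$. By (9), it likewise gives

$$\sum_ic_i^2\varsigma_i^2(\tilde s_i)\le C\sigma\Delta\sum_ic_i^2+C\Delta^2H.\tag{13}$$

A union bound makes (11) and (13) hold for all triples.

Next, $|o_i|\le\Delta J_i$, where $J_i$ indicates that $\tilde s_i+\sigma Z_i$ is within $\Delta/N$ of $t_i+\Delta\mathbb Z$. Over the offsets and the noise together, the $J_i$ are independent Bernoulli variables with parameter $2/N$. Thus $\Pr(\sum J_i>CH)\le\mathrm e^{-6H}$. Apply Markov's inequality and a union bound over $\mathcal N$. Except for offsets of probability $\mathrm e^{-4H}$, every net point then satisfies $\Pr_Z(\sum J_i>CH)\le\mathrm e^{-H}$.

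Fix offsets with all these properties, and fix a scene. Apply the Gaussian tail bound to $\sum c_i\sigma Z_i$, using $\sigma\le\Delta$. Apply Bernstein's inequality and (13) to the remaining part of $\sum c_in_i$. Since $x\le2H$, the first bound in (12) holds for each weight vector except with probability $4\mathrm e^{-x}$. A union bound over the $2N$ Fourier weights and at most $\mathrm e^H$ comparison weights completes the proof. ∎

On the event of Lemma 3, (10) implies that every $\mathbf v\in\mathcal P$ satisfies

$$\max_g\big|F_g(\mathbf y-\bar{\mathbf q}(\mathbf v))-F_g(\mathbf s)\big|\le C\left[\eta_0+\frac{\Delta H}N+\frac1N\sqrt{\Delta H\sum_iW_i^2d(\tilde s_i-v_i)}\right].\tag{14}$$

Because the bound is uniform, the pilot may depend on the data.

### E. Proof of the Upper Bound in Theorem 1

Take $\mathcal P=\mathcal N$ and $H=21K\ell$. Define

$$d(\mathbf u,\mathbf v)=\sum_id(u_i-v_i),\qquad T(\mathbf u,\mathbf v)=\sum_i\chi(u_i-v_i)\big[y_i-\bar q_i(v_i)-v_i\big].$$

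Call $\mathbf v\in\mathcal N$ *admissible* if

$$|T(\mathbf u,\mathbf v)|\le\tfrac14d(\mathbf u,\mathbf v)+C_2\Delta H\qquad\text{for all }\mathbf u\in\mathcal N.$$

The pilot is any admissible vector, or any member of $\mathcal N$ if none is admissible.

Work on the event of Lemma 3. By (10), (12) and $\sigma\chi^2\le d$,

$$|T(\mathbf u,\tilde{\mathbf s})|\le C\sqrt{\Delta H\,d(\mathbf u,\tilde{\mathbf s})}+C\Delta H.$$

Thus $\tilde{\mathbf s}$ is admissible when $C_2$ is large enough. For any $\mathbf v\in\mathcal N$, (10)–(12) also give

$$T(\tilde{\mathbf s},\mathbf v)\ge d(\tilde{\mathbf s},\mathbf v)-C\sqrt{\Delta H\,d(\tilde{\mathbf s},\mathbf v)}-C\Delta H.$$

Every admissible $\mathbf v$ therefore satisfies

$$d(\tilde{\mathbf s},\mathbf v)\le C\Delta H.\tag{15}$$

Substituting in (14) bounds the error in every bin by $C(\eta_0+K\Delta\ell/N)$. Lemma 1 finishes the proof. ∎

### F. Proof of Theorem 2

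Let $\mathcal P$ consist of $\mathcal N$, the zero vector, and all possible results of the Synthesize step. Each result is determined by $L$ bins and $L$ rounded coefficients of modulus at most $CN\Delta$. We may therefore take $H=CK\ell^2$. Work on the event of Lemma 3.

Let $\lambda_k$ be the left side of (14) for the pilot after $k$ rounds, and put $\lambda_k'=\lambda_k+\Delta N^{-10}$.

Compare the $L$ retained coefficients with $F_g(\mathbf s)1_\Lambda(g)$. Each retained bin has error at most $\lambda_k'$. If a bin in $\Lambda$ is discarded, some retained bin lies outside $\Lambda$. The discarded coefficient then has modulus at most $\lambda_k'$, and its true value has modulus at most $2\lambda_k'$. The total Euclidean error is at most $\sqrt{5L}\,\lambda_k'$.

Clipping gives $W_i|v_i-s_i|\le|f_i-W_is_i|$ for the new pilot. Use Parseval's identity, and add the errors from rounding, from the bins outside $\Lambda$, and from replacing $\mathbf s$ by $\tilde{\mathbf s}$. This yields

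$$\mathcal E:=\Big(\frac1N\sum_iW_i^2(v_i-\tilde s_i)^2\Big)^{1/2}\le3\sqrt L\,(\lambda_k+\Delta/N).$$

Since $W_i\le1$,

$$\frac1N\sum_iW_i^2d(\tilde s_i-v_i)\le\min\{\sqrt2\,\mathcal E,\ \mathcal E^2/\sigma\}.\tag{16}$$

If $K^2\ell^3\le cN_{\rm e}$, then $HL/N_{\rm e}$ is small and $\Delta H/N\le C\eta_0$. The second bound in (16), inserted in (14), gives

$$\lambda_{k+1}\le\lambda_k/2+C\eta_0.$$

In general, the first bound in (16) and the arithmetic-geometric mean inequality give

$$\lambda_{k+1}\le\lambda_k/2+C\big(\eta_0+\Delta H\sqrt L/N\big).$$

Initially $\lambda_0\le CN\Delta$, so after $\lceil2\log_2N\rceil$ rounds its contribution is at most $C\Delta/N$. Lemma 1 now applies with the stated $\lambda$. ∎

### G. Proof of Proposition 3

Take $H=21K\ell$. Assign each channel to $I_1$ or $I_2$ by an independent fair coin. For $j=1,2$, compute a pilot $\mathbf v^j$ as in Appendix E, using only the channels in $I_j$. The proof of (15) applies unchanged to these restricted sums.

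Put $\bar d=\min\{d,\Delta\}$. Chernoff's bound and a union bound show that, except with probability $\mathrm e^{-H}$,

$$\sum_i\bar d(u_i-v_i)\le4\sum_{i\in I_j}\bar d(u_i-v_i)+64\Delta H$$

for both $j$ and all $\mathbf u,\mathbf v\in\mathcal N$. Since $\bar d$ is 2-Lipschitz, it follows that, with probability $1-O(1/N)$,

$$\sum_i\bar d(s_i-v_i^j)\le C\Delta H,\qquad j=1,2.$$

For $i\notin I_j$, set $z_i=y_i-\bar q_i(v_i^j)$. Condition on the split and on the offsets and noise in $I_j$. The variables

$$z_i-s_i-\sigma Z_i=q_i(s_i+\sigma Z_i)-\bar q_i(v_i^j),\qquad i\notin I_j,$$

are independent, centered, and bounded by $\Delta$. By (8) and (9), their variances are at most $\sigma\Delta+\Delta\bar d(s_i-v_i^j)$.

Apply Bernstein's inequality to each half, and the Gaussian tail bound to the noise. With probability $1-O(1/N)$,

$$\max_g|F_g(\mathbf z)-F_g(\mathbf s)|\le\frac CN\Big(\sqrt{\ell(N\sigma\Delta+\Delta^2H)}+\Delta\ell\Big)\le C\Big(\eta_0+\frac{\sqrt K\Delta\ell}{N}\Big).$$

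Lemma 1 completes the proof. ∎
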